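# Profit Maximization for Viral Marketing under a Seeding Budget: The Approximation Threshold for Non-Negative Profits Is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**—The profit of a viral marketing campaign is the benefit of its influence spread less the cost of its seeds. Unlike the spread, it is not monotone. We determine what this difference costs when seeds are chosen under a cardinality or knapsack budget. For the Independent Cascade and Linear Threshold models, we give a randomized polynomial-time $(1/2-\epsilon)$-approximation, provided that the profit function is non-negative and each single node is affordable. No algorithm that makes polynomially many value queries and uses only non-negativity and submodularity can reach $0.478$. We also prove that a $(1/2+\epsilon)$-approximation is NP-hard in the Independent Cascade model with node-dependent benefits, even when the profit is the total benefit of the activated non-seed nodes. The threshold for non-negative profits in that model is therefore exactly $1/2$, unless NP = RP. For profits of arbitrary sign, our guarantee decreases by at most $0.09$ times the largest loss of any seed set.

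**Index Terms**—Viral marketing, profit maximization, submodular maximization, semidefinite programming, hardness of approximation

## 1 Introduction

A company that advertises in an online social network recruits a few users as seeds and relies on them to pass its message on. Kempe et al. [18] modeled this process by the *Independent Cascade* (IC) and *Linear Threshold* (LT) models. Given a budget on the number of seeds, the greedy algorithm approximates the largest spread within $1-1/e-\epsilon$, and this is optimal for the IC model [10], [18].

That guarantee does not carry over to what the company earns. Even if every user brings one unit of benefit and costs one unit to recruit, a seed set can have nearly optimal spread while activating nobody but itself. Tang, Tang and Yuan [26] therefore studied the *profit*, which subtracts the cost of the seeds from the benefit of the spread. They identified the loss of monotonicity as the main difference from influence maximization. With no budget, and under a sign condition on the profit, they obtained a $1/2$-approximation from the double greedy algorithm [8].

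A direct comparison with influence maximization requires the same constraint in both problems. Campaigns also face such constraints, since the stock of free samples is finite. Double greedy does not handle a budget. Every general method for non-negative submodular functions is then subject to a barrier of $0.478$ [21], [23].

We show that the factor $1/2$ nevertheless survives a budget, and that it cannot be improved. The starting point is an observation used for the upper bounds in [26, Proposition 7]: in each outcome of the diffusion, a seed set activates the union of what its members activate. This allows the benefit to be bounded through the overlaps between pairs of seeds.

Write $\phi^*$ for the optimal profit within the budget. Write $D$ for the largest loss of any seed set, affordable or not, so that $D=0$ exactly when the profit is non-negative. Our contributions are the following.

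- For the IC and LT models, when each single node is affordable, we find a feasible seed set of expected profit at least $(1/2-\epsilon)\phi^*-0.09D$. The running time is polynomial for fixed $\epsilon$ (Theorem 3). For explicitly given coverage benefits, the affordability assumption is unnecessary (Theorem 2).
- The main tool is a rounding inequality for a semidefinite relaxation. It holds for reverse reachable sets of every size (Theorem 1).
- We prove that a $(1/2+\epsilon)$-approximation is NP-hard for the IC model with a cardinality budget and node-dependent benefits, even if every node's cost equals its benefit, so that $D=0$ (Theorem 4).

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 describes the algorithm, which Section 5 analyzes. Section 6 proves the hardness result, and Section 7 concludes.

## 2 Related Work

*Profit Maximization.* Lu and Lakshmanan [20] studied profit together with pricing. Tang et al. [26] treated the unbudgeted problem, using iterative pruning to weaken the sign condition of double greedy. Without a sign condition, Harshaw et al. [15] retain a $1-1/e$ fraction of the optimal solution's benefit, less its full cost, under a cardinality budget. Jin et al. [17] strengthened this for the unbudgeted case. Such bounds give no constant fraction of the profit when margins are thin, even if the profit is non-negative.

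*Constrained Submodular Maximization.* Buchbinder and Feldman [7] obtained the ratio $0.401$ for non-negative submodular functions under down-closed constraints. A recent preprint of Aggarwal and Du [2] gives $2\sqrt3-3\approx0.464$. Oveis Gharan and Vondrák [21] proved the $0.478$ value-query barrier for matroids, and Qi [23] extended it to cardinality constraints.

Better ratios are known for special objectives. Ageev et al. [1] achieved $1/2$ for directed cuts with prescribed part sizes, which correspond to reverse reachable sets of size two. Du [9] studies concave relaxations of polynomial objectives. Filmus et al. [12] separate coverage functions from general submodular functions in the monotone case. To our knowledge, the general bounds were the best available for our problem.

*Techniques.* We use random hyperplanes as in Goemans and Williamson [14]. Fotakis and Siminelakis [13] applied semidefinite rounding to a pairwise model of marketing revenue. Our relaxation includes Hunter's bound on the probability of a union [16]. We enforce the budget by lift-and-project [4], by conditioning to reduce correlation [5], [24], and by enumeration and alteration as in Kulik et al. [19]. The new ingredients are Theorem 1 and the reduction in Section 6.

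## 3 Problem Formulation

### 3.1 Preliminaries

Let $V$ be the $n$ nodes of a directed network without self-loops. Both diffusion models can be described by a random set of *live* edges [18]. In the IC model, edges are live independently. In the LT model, each node independently selects at most one live incoming edge. A node is activated if a path of live edges leads to it from a seed.

Node $v$ has a benefit $b(v)\ge0$ and a cost $c(v)\ge0$. Let $\beta(S)$ be the expected total benefit of the nodes activated by $S$, including the seeds. The *reverse reachable* (RR) set of $v$ consists of the nodes with a live path to $v$ [6]. Hence

$$\beta(S)=\sum_{e}w_e\,\mathbf 1[S\cap e\ne\emptyset], \tag{1}$$

where $e$ ranges over non-empty subsets of $V$ and $w_e=\sum_v b(v)\Pr[e\text{ is the RR set of }v]$. We call an instance *explicit* if its benefit is given as a list of sets $e$ with weights $w_e\ge0$.

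For a real number $t$, write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

### 3.2 The Budgeted Profit Maximization Problem

The profit is the submodular function $\phi(S)=\beta(S)-c(S)$. Seeding $v$ uses $a(v)>0$ units of a budget $B$. The weights $a(v)$ may be unrelated to the costs, and $a\equiv1$ gives a cardinality budget. Define

$$\phi^*=\max_{a(S)\le B}\phi(S),\qquad D=-\min_{S\subseteq V}\phi(S)\ge0 .$$

We have $D=0$ whenever $c(v)\le b(v)$ for all $v$. If $c=b$, the profit is the expected benefit of the activated non-seed nodes.

Some allowance for negative profits is necessary. Let the sets $e$ be the edges of a graph without isolated vertices, with $w_e=1$ and $c(v)=\deg(v)-1$. Then $\phi(S)$ is $|S|$ minus the number of edges inside $S$. Its maximum is the independence number, which is NP-hard to approximate within any constant factor [27].

## 4 Seed Selection Algorithms

Until Section 5.6, instances are explicit. Fixing some seeds in advance adds a constant to the profit, so we consider functions

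$$f(S)=\kappa+\sum_e w_e\,\mathbf 1[S\cap e\neq\emptyset]-c(S),\qquad \kappa\ge0,\quad f\ge-D,$$

under a normalized budget $\sum_{v\in S}a_v\le1$.

### 4.1 A Relaxation with Pairwise Overlaps

The variable $x_v$ stands for seeding $v$, the variable $x_{uv}=x_{vu}$ for seeding both $u$ and $v$, and $U_e$ for meeting $e$. Put $x_{vv}=x_v$. Let $\mathcal K$ be the convex set defined by

$$
\begin{aligned}
&\begin{pmatrix}1&x^{\mathsf T}\\ x&(x_{uv})\end{pmatrix}\succeq0,\qquad (x_u+x_v-1)^+\le x_{uv}\le x_u,\qquad \sum_v a_vx_v\le1,\\
&0\le U_e\le1,\qquad U_e\le\sum_{v\in e}x_v-\sum_{uv\in T}x_{uv}\quad\text{for every tree }T\text{ with vertex set }e .
\end{aligned}\tag{2}
$$

Every feasible seed set gives a point of $\mathcal K$, since a non-empty forest has more vertices than edges. A maximum spanning tree computation separates the tree constraints. The value of a point $Y\in\mathcal K$ is

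$$\operatorname{val}(Y)=\kappa+\sum_ew_eU_e-\sum_vc(v)x_v .$$

Define

$$C_{uv}=x_{uv}-x_ux_v,\qquad \rho_{uv}=\frac{C_{uv}}{\sqrt{x_u(1-x_u)x_v(1-x_v)}} .$$

We set $\rho_{vv}=1$, and $\rho_{uv}=0$ if $u\ne v$ and the denominator vanishes. The matrix $\rho$ is positive semidefinite.

### 4.2 Correlated Rounding

Throughout, let

$$s=0.76,\qquad \psi_v=\frac{x_v}{1+x_v}.$$

**Algorithm 1.** Round$(Y)$

1. Sample a centered Gaussian vector $g$ with covariance $\rho$, and put $\zeta_v=\operatorname{sign}(g_v)$.
2. Put $y_v=\psi_v(1+s\zeta_v)$ for each node $v$.
3. Given $\zeta$, include each $v$ in $R$ independently with probability $y_v$. Return $R$.

Thus $\Pr[v\in R]=\psi_v$. Odd moments of $\zeta$ vanish, and

$$\mathbb E[\zeta_u\zeta_v]=A_{uv}:=A(\rho_{uv}),\qquad A(t)=\tfrac2\pi\arcsin t .$$

On $[0,1]$, the function $A$ is convex and $A(t)\le t$. Also $A(s)\le0.55$. The inequality $\arccos(y)/\pi\ge0.878(1-y)/2$ for $y\in[-1,1]$ [14], applied with $y=1-2t^2$, gives

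$$s^2A(t)\ge t^2/2\qquad(0\le t\le1). \tag{3}$$

### 4.3 Meeting the Budget

Fix a small $\epsilon>0$, and put $\delta=\epsilon^3$ and $r=\lceil5/(\epsilon\delta^2)\rceil$. A point of $\mathcal K$ is *decorrelated* if

$$\sum_va_vx_v(1-x_v)\rho_{uv}^2\le\delta^2/5\quad\text{for every }u. \tag{4}$$

We find such points with a *lifted program*. For each list $\pi$ of at most $r$ pairs (node, bit), it has a scalar $p_\pi\ge0$ and a vector $Y_\pi\in p_\pi\mathcal K$. The constraints are as follows.

- We have $p_\emptyset=1$.
- If $(v,i)$ occurs in $\pi$, the $x_v$-coordinate of $Y_\pi$ equals $ip_\pi$.
- If $|\pi|<r$, then $(p_\pi,Y_\pi)=\sum_{i=0}^1(p_{\pi,(v,i)},Y_{\pi,(v,i)})$ for every $v$.

The objective is to maximize $\operatorname{val}(Y_\emptyset)$. Every feasible seed set gives a solution. For fixed $\epsilon$, the program has polynomially many variables and a polynomial-time separation oracle. As usual, we disregard the arbitrarily small numerical errors in solving semidefinite programs and sampling Gaussians.

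**Algorithm 2.** BudgetedProfit$(\phi,a,B,\epsilon)$

1. For each $P\subseteq V$ with $|P|\le\lceil1/(\epsilon\delta)\rceil$ and $a(P)\le B$, record $P$. If $a(P)<B$, also perform steps 2–5.
2. Put $a_v=a(v)/(B-a(P))$, and let $f(S)=\phi(P\cup S)$ on the ground set $\{v\notin P:a_v\le\delta\}$.
3. Solve the lifted program. Among the decorrelated points $Y_\pi/p_\pi$ with $p_\pi>0$, let $Y$ have the largest value. If there is none, go to the next $P$.
4. Let $R=\text{Round}(Y)$. Obtain $R'$ by deleting each node of $R$ independently with probability $\epsilon$.
5. Record $P\cup R'$ if it meets the budget.
6. Return the most profitable recorded set.

## 5 Analysis of Approximation Guarantees

Fix a point of $\mathcal K$, a set $e$ and a node $h\in e$. Our first goal is to show that, with probability at least $(U_e-x_h)/2$, the set $R$ meets $e$ and omits $h$. Put

$$q=x_h,\qquad\theta=1-q,\qquad Z=U_e-q\le\theta .$$

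We may assume that $Z>0$.

### 5.1 Dividing the Coverage among the Nodes

Order $e$ with $h$ first and the other nodes by non-increasing $x_i$. Form a tree by joining each $i\ne h$ to a predecessor $j$ with the largest $x_{ij}$. By (2), we can choose *shares* $z_i\ge0$ such that

$$\sum_{i\in e\setminus\{h\}}z_i=Z,\qquad x_{ij}\le x_i-z_i\quad\text{whenever }j\text{ precedes }i. \tag{5}$$

Discard the nodes with share zero, which can only lower the probability in question. For the others, put $\omega_i=1-z_i/x_i$. Then

$$0\le\omega_i\le1-z_i,\qquad z_i/\psi_i=1+z_i-\omega_i. \tag{6}$$

Call $i$ *tight* if $z_i>\psi_i$, or equivalently if $z_i>\omega_i$. Otherwise call it *loose*.

**Proposition 1.** *Let $i\neq h$.*

*(a) If $j\ne h$ precedes $i$, then $\rho_{ij}\le(1-z_i/\psi_i)^+$. In particular, $\rho_{ij}\le0$ if $i$ is tight.*

*(b) If $\rho_{ih}>0$, then $q+\theta\rho_{ih}^2\le\omega_i$.*

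**Proof.** (a) Suppose that $\rho_{ij}>0$. By (5), $C_{ij}\le x_i(1-x_j)-z_i$. Since $x_j\ge x_i$, the denominator of $\rho_{ij}$ is at least $x_i(1-x_j)$. Thus $\rho_{ij}\le1-z_i/(x_i(1-x_j))$. Finally, $x_i(1-x_j)\le x_i(1-x_i)\le\psi_i$.

(b) We have $C_{ih}\le x_i\theta-z_i=x_i(\omega_i-q)$ by (5), and $C_{ih}\le q(1-x_i)$ by (2). Multiplying these bounds gives $\rho_{ih}^2\le(\omega_i-q)/\theta$. □

### 5.2 Tight Nodes

A tight node is selected with probability less than its share. We show that negative correlation with $h$ compensates for this where necessary. For a tight node $i$, define

$$\gamma_i=-s^2qA_{ih},\qquad d_i=\Big(1-\frac{\psi_i(1+\gamma_i^+)}{z_i}\Big)^+ .$$

Since $x_i\ge z_i$, we have $d_i\le z_i/(1+z_i)$. Also define

$$M(\nu)=1-\nu+\frac1{1+\nu}=\frac{2-\nu^2}{1+\nu}=2-2\nu+\frac{\nu^2}{1+\nu}.$$

**Proposition 2.** *Every tight node satisfies*

$$d_i\,M(\theta-z_i)+2\psi_i\gamma_i^-/z_i\le z_i. \tag{7}$$

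**Proof.** We omit the index $i$ and write $\rho=\rho_{ih}$. If $d=0$, tightness forces $\gamma>0$, and (7) holds. Assume that $d>0$. Put

$$\nu=\theta-z,\qquad\bar\nu=\frac{\nu}{1+\nu},\qquad m=q-\bar\nu .$$

Then $M:=M(\nu)=1+z+m$. By (6), $d=(z-\omega-\gamma^+)/(1+z-\omega)$. After multiplication by $1+z-\omega$, inequality (7) becomes

$$(z-\omega)m+2\gamma^-\le\omega+M\gamma^+. \tag{8}$$

*Case 1: $\gamma<0$.* Here $\rho>0$. From $\omega<z\le1-\omega$ and Proposition 1(b), we get $q\le\omega<1/2$ and $(z-\omega)m\le(1-2\omega)q$. Moreover,

$$\omega-(1-2\omega)q\ge2q^2+(1+2q)\theta\rho^2\ge2q^2+\rho^2\ge2q\rho\ge2\gamma^- .$$

This proves (8).

*Case 2: $\gamma\ge0$.* If $m\le\omega$, then (8) holds because $0<z-\omega\le1$. Otherwise, $\ell:=q-\omega>\bar\nu$, and

$$(z-\omega)m-\omega\le z(m-\omega)=z(\ell-\bar\nu).$$

By (5), $-C_{ih}\ge z-x\theta=x\ell>0$. Also $(1-x)\theta=\nu+x\ell$. Using (3) and $x\ge z$, we obtain

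$$\gamma\ge\frac{q\rho^2}2\ge\frac{x\ell^2}{2(\nu+x\ell)}\ge\frac{z\ell^2}{2(\nu+z\ell)} .$$

It therefore suffices to prove $2(\ell-\bar\nu)(\nu+z\ell)\le M\ell^2$, or equivalently

$$2\big((1+\nu)\ell-\nu\big)(\nu+z\ell)\le(2-\nu^2)\ell^2 .$$

By the AM–GM inequality, the left side is at most $\frac12(1+\nu+z)^2\ell^2=\frac12(2-q)^2\ell^2$. Since $q>\bar\nu$, we have $\nu\le2q$. We also have $\nu\le1-q$. Hence $2\nu^2\le4q(1-q)\le4q-q^2$, which gives $\frac12(2-q)^2\le2-\nu^2$. □

For a set $J$ of nodes, put $\Phi_J=\prod_{j\in J}(1-y_j)$, so that $\mathbb E\Phi_J=\Pr[R\cap J=\emptyset]$. Let

$$G(t)=\tfrac t2\,(2-\theta^2-qt).$$

**Proposition 3.** *Let $J$ consist of $h$ and all tight nodes, and let $t$ be the sum of the tight shares. Then $(1+q)\,\mathbb E\Phi_J\le1-G(t)$.*

**Proof.** All sums and products below are over tight nodes. Since $(1+q)(1-y_h)=1-sq\zeta_h$, the formula $\widetilde{\mathbb E}[X]=\mathbb E[(1+q)(1-y_h)X]$ defines an expectation. By Proposition 1(a), for $i\ne j$,

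$$
\begin{aligned}
\widetilde{\mathbb E}[y_i]&=\psi_i(1+\gamma_i),\\
\widetilde{\mathbb E}[y_iy_j]&=\psi_i\psi_j(1+s^2A_{ij}+\gamma_i+\gamma_j)\le\psi_i\psi_j(1+\gamma_i^+)(1+\gamma_j^+).
\end{aligned}
$$

Choose $\alpha_i\in[0,1]$ with $\alpha_i\psi_i(1+\gamma_i^+)=z_i(1-d_i)$. Bonferroni's inequality gives

$$1-\prod_i(1-y_i)\ge1-\prod_i(1-\alpha_iy_i)\ge\sum_i\alpha_iy_i-\sum_{i<j}\alpha_i\alpha_jy_iy_j .$$

Taking $\widetilde{\mathbb E}$ yields

$$1-(1+q)\mathbb E\Phi_J\ge\sum_i\big(z_i(1-d_i)-\psi_i\gamma_i^-\big)-\sum_{i<j}z_iz_j(1-d_i)(1-d_j).$$

The bound $d_j\le z_j/(1+z_j)$ implies $\sum_{j\ne i}z_jd_j\le(t-z_i)^2/(1+t-z_i)$. Expanding the last sum, we see that the right side is at least

$$\sum_i\frac{z_i}2\Big(2-t+z_i-d_iM(t-z_i)-\frac{2\psi_i\gamma_i^-}{z_i}\Big). \tag{9}$$

Put $\nu=\theta-z_i$. Since $t\ge z_i$,

$$M(t-z_i)-M(\nu)\le(\theta-t)\Big(1+\frac1{1+\nu}\Big)=(\theta-t)\big(M(\nu)+\nu\big).$$

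By (7), $d_i(M(\nu)+\nu)\le z_i+\nu=\theta$. A second use of (7) now shows that each bracket in (9) is at least $2-t-\theta(\theta-t)=2-\theta^2-qt$. □

### 5.3 Loose Nodes

A loose node may be positively correlated with the nodes before it. By Proposition 1, it then has a surplus of selection probability. We show that this surplus pays for the correlation.

Write $\bar y_j=(1+s)\psi_j$ and $\underline y_j=(1-s)\psi_j$, and put

$$\Gamma_J=\frac12\prod_{j\in J}(1-\bar y_j)+\frac12\prod_{j\in J}(1-\underline y_j).$$

**Proposition 4.** *For every set $J$, we have $\mathbb E\Phi_J\le\Gamma_J$. For every $i\notin J$,*

$$-\mathbb E[\zeta_i\Phi_J]\le s\sum_{j\in J}A_{ij}^+\,\psi_j\,\Gamma_{J\setminus\{j\}}. \tag{10}$$

**Proof.** In the multilinear polynomial $\Phi_J(\zeta)$, the monomials of even degree have non-negative coefficients, and these sum to $\Gamma_J$. Hence $\mathbb E\Phi_J\le\Gamma_J$ for every distribution of signs that is invariant under $\zeta\mapsto-\zeta$.

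For (10), we may assume by continuity that $\rho$ is non-singular. Replace $g_i$ by $g_i^{(t)}=tg_i+\sqrt{1-t^2}\,g'$, where $g'$ is an independent standard Gaussian. A Gaussian density $\varphi$ satisfies $\partial\varphi/\partial\rho_{ij}=\partial^2\varphi/\partial g_i\partial g_j$ for $i\neq j$ [22]. Integrating this identity over the orthants gives

$$-\frac{d}{dt}\mathbb E\big[\operatorname{sign}(g_i^{(t)})\Phi_J\big]=\sum_{j\in J}\frac{2\rho_{ij}}{\pi\sqrt{1-t^2\rho_{ij}^2}}\;s\psi_j\;\mathbb E\big[\Phi_{J\setminus\{j\}}\,\big|\,g_i^{(t)}=g_j=0\big].$$

Each conditional distribution is a centered Gaussian, so the conditional expectation lies in $[0,\Gamma_{J\setminus\{j\}}]$. The expectation on the left vanishes at $t=0$. Integrating from $0$ to $1$ proves (10). □

**Proposition 5.** *Let $i$ be loose. Let $J$ consist of $h$, all tight nodes, and the loose nodes that precede $i$. If $\mathbb E\Phi_J\ge\frac1{1+q}-\frac\theta2$, then*

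$$\mathbb E\Phi_{J\cup\{i\}}\le \exp(-z_i)\,\mathbb E\Phi_J .$$

**Proof.** Write $z=z_i$ and $\omega=\omega_i$. Put $\lambda=2z/(2+z)$, so that $\lambda\le z$ and $1-\lambda\le\exp(-z)$. By (6),

$$\xi:=1-\frac\lambda{\psi_i}=\frac{2\omega-z}{2+z}>0 .$$

We have $\mathbb E[y_i\Phi_J]=\psi_i(\mathbb E\Phi_J+s\,\mathbb E[\zeta_i\Phi_J])$. It therefore suffices to prove

$$-s\,\mathbb E[\zeta_i\Phi_J]\le\xi\,\mathbb E\Phi_J. \tag{11}$$

This is immediate if $\xi\ge s$, so assume that $\xi<s$.

*Step 1: bounding the correlations.* Let $j\in J\setminus\{h\}$. If $j$ precedes $i$, Proposition 1(a) gives $\rho_{ij}\le\xi$. Otherwise $j$ is tight, and $\rho_{ij}\le0$. By the convexity of $A$,

$$sA_{ij}^+\le A(s)\,\xi\le0.55\,\xi. \tag{12}$$

Since $z\le\min\{\omega,1-\omega\}$, we have

$$\xi\ge\frac{3\omega-1}{3-\omega},\qquad\xi\ge0.4\max\{\omega,3\omega-1\}.$$

The first bound and $\xi<s$ imply $\omega<7/8$.

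Put $\eta=\psi_h$, and note that $\eta\le\sqrt q/2$. If $\rho_{ih}>0$, then Proposition 1(b) and $\arcsin t\le t/\sqrt{1-t^2}$ give

$$\eta A_{ih}\le\frac{\sqrt q}{\pi}\sqrt{\frac{\omega-q}{1-\omega}}\le\frac{\omega}{2\pi\sqrt{1-\omega}}\le0.244\max\{\omega,3\omega-1\}.$$

For the last inequality, the function on its left is convex, so it is enough to check $\omega=0,\frac12,\frac78$. Its values there are at most $0$, $0.113$ and $0.394$. It follows that

$$s^2\eta A_{ih}^+\le0.61s^2\xi\le0.353\,\xi. \tag{13}$$

*Step 2: summing their effects.* Let $\bar P=\prod(1-\bar y_j)$ and $\underline P=\prod(1-\underline y_j)$, with both products over $J\setminus\{h\}$. Any probabilities $p_j$ satisfy

$$\sum_jp_j\prod_{k\ne j}(1-p_k)\le1-\prod_j(1-p_j).$$

Apply this to the $\bar y_j$ and to the $\underline y_j$. Then (10), (12) and (13) give $-2s\,\mathbb E[\zeta_i\Phi_J]\le\xi L$, where

$$L=0.353(\bar P+\underline P)+0.2375(1-1.76\eta)(1-\bar P)+1.742(1-0.24\eta)(1-\underline P).$$

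Here $0.2375=0.55s/(1+s)$ and $1.742\ge0.55s/(1-s)$. It remains to show that $L\le2\,\mathbb E\Phi_J$.

*Step 3: using the hypothesis.* In terms of $\eta\in[0,\frac12]$, the hypothesis gives

$$2\,\mathbb E\Phi_J\ge\frac{1-2\eta+2\eta^2}{1-\eta}=\frac{15-7\eta}{16}+\frac{(1-5\eta)^2}{16(1-\eta)}\ge0.9375-0.4375\eta. \tag{14}$$

Since $\bar y_j\ge7\underline y_j$, Bernoulli's inequality gives $\bar P\le\underline P^{\,7}$. If $\underline P\le0.77$, then $\bar P\le0.161$, and so $2\Gamma_J\le0.931-0.468\eta$. This contradicts (14) and Proposition 4. Hence $\underline P\in[0.77,1]$.

The expression $L$ increases with $\bar P$. After $\bar P$ is replaced by $\underline P^{\,7}$, it is convex in $\underline P$. Evaluating it at the two endpoints gives

$$L\le\max\{0.929-0.446\eta,\ 0.706\}\le0.9375-0.4375\eta .$$

Together with (14), this proves (11). □

### 5.4 The Rounding Inequality

**Theorem 1.** *For every point of $\mathcal K$, every set $e$ of the instance and every $h\in e$, Algorithm 1 satisfies*

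$$\Pr[h\notin R,\ R\cap e\ne\emptyset]\ge\tfrac12(U_e-x_h).$$

**Proof.** For every $J\subseteq e$ containing $h$, the probability is at least $\frac1{1+q}-\mathbb E\Phi_J$. Start with the set $J$ of Proposition 3, and add the loose nodes in order. If the hypothesis of Proposition 5 ever fails, the probability exceeds $\theta/2\ge Z/2$. Otherwise, the final set satisfies

$$(1+q)\,\mathbb E\Phi_J\le(1-G(t))\exp(t-Z).$$

For $0\le t\le\theta$, we have $1-G(t)-G'(t)=\frac12(\theta-t)(\theta-qt)\ge0$. Thus $(1-G(t))\exp(t)$ is non-decreasing on this interval, and the right side above is at most $1-G(Z)$. Finally,

$$G(Z)\ge\tfrac Z2(2-\theta^2-q\theta)=\tfrac Z2(1+q).$$

The probability is therefore at least $G(Z)/(1+q)\ge Z/2$. □

Let $\tau=\frac32-\sqrt2<0.086$.

**Corollary 1.** *For every $Y\in\mathcal K$, Algorithm 1 satisfies $\mathbb Ef(R)\ge\frac12\operatorname{val}(Y)-\tau D$.*

**Proof.** Put $\Delta_v=\psi_v-x_v/2$, which lies in $[0,\tau]$. Theorem 1 holds for every $h\in e$, so

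$$\Pr[R\cap e\ne\emptyset]\ge\tfrac12U_e+\max_{h\in e}\Delta_h .$$

With $S_t=\{v:\Delta_v>t\}$, it follows that

$$
\begin{aligned}
\mathbb Ef(R)-\tfrac12\operatorname{val}(Y)&\ge\frac\kappa2+\sum_ew_e\max_{h\in e}\Delta_h-\sum_vc(v)\Delta_v\\
&=\frac\kappa2+\int_0^\tau\big(f(S_t)-\kappa\big)\,dt\ \ge\ -\tau D. \qquad\square
\end{aligned}
$$

### 5.5 The Guarantee under a Budget

**Theorem 2.** *On explicit instances, for fixed sufficiently small $\epsilon>0$, Algorithm 2 runs in polynomial time and returns a feasible set $S$ with*

$$\mathbb E\phi(S)\ge(\tfrac12-15\epsilon)\phi^*-\tau D .$$

**Proof.** Feasibility and the running time follow from Section 4.3.

*Choice of $P$.* Order an optimal set $S^*$ greedily by marginal profit. The marginals are non-increasing, and the last is non-negative by optimality. If $|S^*|\le\lceil1/(\epsilon\delta)\rceil$, the algorithm records $S^*$. Otherwise, let $P$ be its first $\lceil1/(\epsilon\delta)\rceil$ nodes. Then $\kappa=\phi(P)\in[0,\phi^*]$, and every remaining node of $S^*$ has marginal profit at most $\epsilon\delta\phi^*$ with respect to $P$.

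Step 2 excludes at most $1/\delta$ of these nodes. By submodularity, the budgeted optimum $f^*$ of $f$ is at least $(1-\epsilon)\phi^*$.

Every set $S$ can be partitioned into at most $1+2\sum_{v\in S}a_v$ feasible sets. Since $f$ is submodular and $f(\emptyset)\ge0$,

$$f(S)\le\Big(1+2\sum_{v\in S}a_v\Big)f^*. \tag{15}$$

Put $F(Y)=\frac12\operatorname{val}(Y)-\tau D$. Corollary 1 and (15) show that $F\le3f^*$ on $\mathcal K$. Put $F_0=(\frac12-3\epsilon)f^*-\tau D$. We may assume that $F_0>0$, since otherwise the recorded empty set satisfies the theorem.

*A good decorrelated point.* Start at $Y_\emptyset$. While the current point violates (4) at some node $u$, append $(u,1)$ to the current list with probability $x_u$, and append $(u,0)$ otherwise. Stop after at most $r$ steps. The points visited form a martingale.

By (2), one step changes $x_v$ to $x_{uv}/x_u$ or to $(x_v-x_{uv})/(1-x_u)$, respectively. The variance of this change is $x_v(1-x_v)\rho_{uv}^2$. Each step therefore raises the expectation of $\sum_va_vx_v^2\in[0,1]$ by more than $\delta^2/5$.

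The expected number of steps is thus at most $5/\delta^2$. So the final point fails to be decorrelated with probability at most $\epsilon$. Its expected value of $F$ is at least $\frac12f^*-\tau D$, and the failures contribute at most $3\epsilon f^*$. Hence step 3 finds a point $Y$ with $F(Y)\ge F_0$.

*Concentration.* If $x_v\ge s$, then $y_v\le x_v$ for both signs. Consequently,

$$\sum_va_vy_v\le1+X,\qquad X=s\sum_{v:\,x_v<s}a_v\psi_v\zeta_v .$$

By the Cauchy–Schwarz inequality and (4),

$$\mathbb EX^2\le\sum_ua_ux_u\sum_{v:\,x_v<s}a_vx_v|\rho_{uv}|\le\sqrt{\frac{\delta^2}{5(1-s)}}\le\delta .$$

Given $\zeta$, nodes enter $R'$ independently. The conditional variance of its weight is at most $\delta\sum_va_vy_v$, whose expectation is at most $\delta$. Thus $\sum_{v\in R'}a_v\le1-\epsilon+X'$ for a random variable with $\mathbb E[X'^2]\le2\delta$.

If $R'$ is infeasible, then $X'>\epsilon$, and (15) gives $f(R')\le(3+2X')f^*\le5X'^2f^*/\epsilon^2$. Infeasible outcomes therefore contribute at most $10\epsilon f^*$ to $\mathbb Ef(R')$.

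Finally, submodularity and $f(\emptyset)\ge0$ give $\mathbb Ef(R')\ge(1-\epsilon)\mathbb Ef(R)$ [11, Lemma 2.2]. The expected profit returned is at least

$$(1-\epsilon)F_0-10\epsilon f^*\ge(\tfrac12-14\epsilon)f^*-\tau D\ge(\tfrac12-15\epsilon)\phi^*-\tau D. \qquad\square$$

### 5.6 The IC and LT Models

In these models, (1) can have exponentially many terms. Plain sampling is insufficient, because the profit may be far smaller than the benefit. We therefore sample only the RR sets with at least two nodes.

**Theorem 3.** *Fix $\epsilon>0$. For the IC and LT models with $a(v)\le B$ for all $v$, a randomized polynomial-time algorithm returns a feasible set $S$ with*

$$\mathbb E\phi(S)\ge(\tfrac12-\epsilon)\phi^*-0.09D .$$

*In particular, it is a $(\frac12-\epsilon)$-approximation when the profit is non-negative.*

**Proof.** Let $p_v$ be the probability that $v$ has a live incoming edge, and put $W=\sum_vb(v)p_v$. The singleton weights in (1) are $b(v)(1-p_v)$ and can be computed exactly. The other weights sum to $W$. If $W=0$, Theorem 2 applies directly.

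Otherwise, we can sample a non-singleton set $e$ with probability $w_e/W$. Choose $v$ with probability $b(v)p_v/W$, and sample its incoming edges conditioned on at least one being live. Sample the incoming edges of the other nodes as usual, and take the RR set of $v$.

Let $T$ be a uniformly random subset of $V$. By (1), $\mathbb E\phi(T)\ge\frac12\phi(V)+\frac14W$. Since single nodes are feasible, submodularity gives $\mathbb E\phi(T)\le n\phi^*/2$. Hence

$$W\le2n\phi^*+2D .$$

Replace the non-singleton terms of (1) by $N$ samples, each of weight $W/N$. Let $\mathcal E$ be the largest resulting error over all seed sets. Hoeffding's lemma and the standard bound on a maximum of sub-Gaussian variables give $\mathbb E\mathcal E\le W\sqrt{(n+1)/N}$. For $N=\lceil4n^2(n+1)/\epsilon_0^2\rceil$, this is at most $\epsilon_0(\phi^*+D)$.

Run Algorithm 2 with parameter $\epsilon_0$ on the sampled instance. Its optimum, its largest loss and the profit of the output each differ from their true values by at most $\mathcal E$. Thus

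$$\mathbb E\phi(S)\ge(\tfrac12-17\epsilon_0)\phi^*-(\tau+2\epsilon_0)D .$$

Take $\epsilon_0\le\min\{\epsilon/17,\,0.002\}$. □

## 6 Hardness of Approximation

A *Label Cover* instance consists of a biregular bipartite graph with sides $\mathcal U$ and $\mathcal V$, alphabets $\Sigma$ and $\Lambda$, and a map $\pi_{uv}:\Sigma\to\Lambda$ for each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. We use the following result [3], [10], [25]. For every $\gamma>0$, there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\gamma$ fraction of the edges.

Our network has two sources of profit, each worth about one unit. The first requires seeding almost all nodes of a certain type, called hubs. The second requires directing influence at the hubs left unseeded. Collecting both amounts to finding a good labeling.

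**Theorem 4.** *For every $\epsilon>0$, it is NP-hard to approximate budgeted profit maximization within $\frac12+\epsilon$ in the IC model with node-dependent benefits. This holds for acyclic networks with a cardinality budget and $c(v)=b(v)$ for all $v$.*

**Proof.** Fix a large integer $Q$. Put $t=Q^6$, and take a Label Cover instance with $\gamma=Q^{-10}$.

*Construction.* Let $H$ be the set of triples $(v,\chi,j)$ with $v\in\mathcal V$, $\chi:\Lambda\to[Q]$ and $j\in[Q]$. Let $\mathcal G$ contain $Q|H|$ copies of each tuple $(u_1,\dots,u_t)\in\mathcal U^t$. We call its members *groups*.

A *test* consists of a group, a position $i\in[t]$, an edge $u_iv$ and a function $\chi:\Lambda\to[Q]$. All groups have the same number of tests. Let $N\ge t|\mathcal G|$ be the total number of tests. The network has four layers.

1. Each group has one *selector* for every $\sigma\in\Sigma^t$. Selectors have benefit $0$.
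2. Each test has one *gate* for every $j\in[Q]$, with benefit $0$. The gate has an incoming edge of probability $1$ from each selector $\sigma$ of its group with $\chi(\pi_{u_iv}(\sigma_i))=j$.
3. Each $(v,\chi,j)\in H$ is a *hub* with benefit $Q$. Every gate with the same $v$, $\chi$ and $j$ has an edge to it of probability $p=1/(QN)$.
4. Each hub has an edge of probability $1$ to a private *follower* with benefit $1/|H|$.

Costs equal benefits, so only activated non-seed nodes yield profit. The budget is

$$k=|\mathcal G|+|H|\le(1+1/Q)|\mathcal G|$$

seeds. The network has polynomial size, and its profits can be evaluated exactly in polynomial time.

*Satisfiable instances.* Let $\ell$ be a satisfying labeling. In each group, seed the selector that agrees with $\ell$. Also seed every hub $(v,\chi,j)$ with $j\ne\chi(\ell(v))$. The followers yield at least $1-1/Q$.

Exactly $N$ gates are active, and all point to unseeded hubs. A hub with $m\le N$ active gates is activated with probability at least $mp(1-1/Q)$. The hubs therefore yield at least $QNp(1-1/Q)=1-1/Q$. Hence $\phi^*\ge2-2/Q$.

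*Instances of value at most $\gamma$.* Fix a feasible set $S$. Let $w$ be the fraction of unseeded hubs. Let $\alpha N$ be the number of active gates that point to unseeded hubs, so that $\alpha\le Q$. In expectation, at most $\alpha/Q$ unseeded hubs are activated. Thus

$$\phi(S)\le1-w+\frac\alpha Q\Big(Q+\frac1{|H|}\Big)\le1-w+\alpha+\frac1Q. \tag{16}$$

We show that $\alpha\le w+8/Q$. Gates that are themselves seeds contribute at most $k/N\le2/Q$ to $\alpha$. At most a $2/Q^2$ fraction of the groups have more than $Q^2$ seeded selectors, and their gates contribute at most $2/Q$. Call the remaining groups *ordinary*.

For $v\in\mathcal V$, let $w_v$ be the fraction of its hubs that are unseeded. For $\ell\in\Lambda$, put

$$P_v(\ell)=\Pr_\chi\big[(v,\chi,\chi(\ell))\notin S\big].$$

For uniform $(\chi,j)$, the functions $Q\,\mathbf 1[\chi(\ell)=j]-1$, indexed by $\ell$, are orthogonal and have squared norm $Q-1$. Their inner products with $\mathbf 1[(v,\chi,j)\notin S]$ are $P_v(\ell)-w_v$. Bessel's inequality gives $\sum_\ell(P_v(\ell)-w_v)^2\le Q$. Hence the list

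$$\Lambda_v=\{\ell:P_v(\ell)>w_v+Q^{-3}\}$$

has at most $Q^7$ labels.

For $u\in\mathcal U$ and a random edge $uv$, define

$$\bar w(u)=\mathbb E_v[w_v],\qquad \mu(u)=\max_{\sigma\in\Sigma}\Pr_v[\pi_{uv}(\sigma)\in\Lambda_v].$$

Biregularity gives $\mathbb E_u\bar w(u)=w$. Labeling each $v$ at random from its list, when the list is non-empty, shows that $\mathbb E_u\mu(u)\le\gamma Q^7=Q^{-3}$.

A seeded selector $\sigma$ of a group $g=(u_1,\dots,u_t)$ contributes to $\alpha$ at most

$$\frac1{|\mathcal G|}\cdot\frac1t\sum_{i=1}^t\mathbb E_{v}\,P_v(\pi_{u_iv}(\sigma_i))\le\frac{w+\mathcal E(g)}{|\mathcal G|},$$

where

$$\mathcal E(g)=\Big|\frac1t\sum_i\bar w(u_i)-w\Big|+Q^{-3}+\frac1t\sum_i\mu(u_i).$$

The coordinates of a random group are independent, so $\mathbb E_g\mathcal E(g)\le t^{-1/2}+2Q^{-3}=3Q^{-3}$. There are at most $k$ seeded selectors in total, and at most $Q^2$ in each ordinary group. Those in ordinary groups therefore contribute at most $(1+1/Q)w+3/Q\le w+4/Q$.

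This proves $\alpha\le w+8/Q$. By (16), $\phi^*\le1+9/Q$. The ratio $(1+9/Q)/(2-2/Q)$ tends to $1/2$ as $Q$ grows. □

**Corollary 2.** *Consider the IC model with node-dependent benefits, a non-negative profit function and a cardinality budget. Unless NP = RP, the supremum of the constant ratios achievable in randomized polynomial time is exactly $1/2$. The same holds for knapsack budgets under which every single node is affordable.*

**Proof.** Theorem 3 achieves every ratio below $1/2$. On satisfiable instances of Theorem 4 with large $Q$, an algorithm with expected ratio above $1/2$ would find profit above $1+9/Q$ with constant probability. This event can be checked in polynomial time. □

## 7 Conclusion

Under a seeding budget in the IC model, passing from the influence spread to a non-negative profit lowers the approximation threshold from $1-1/e$ to exactly $1/2$. The algorithm also applies to the LT model, and it tolerates negative profits at an additive loss. It exceeds the limit for general submodular functions by using the overlaps between pairs of seeds.

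The exponent of the running time depends on $\epsilon$, so the algorithm is not yet practical for large networks. Our lower bound uses node-dependent benefits in the IC model. The exact thresholds for uniform benefits, for the LT model and for matroid constraints are left open.
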